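# On the Joint Value of Source and Target Data in Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of transfer for VC classes under the conditions of Hanneke and Kpotufe (2019). In the worst case over classes of a given dimension, our bounds match up to constants, including logarithms and the confidence level, for all noise and transfer-exponents. One proper learner attains the rate without knowing any distributional parameter.

The rate can be faster than that of the better sample. Under a marginal transfer-exponent it contains a term that multiplies powers of the two sample sizes. This improves the upper-bound of Hanneke and Kpotufe by a polynomial factor, closes the gap left by their lower-bound, and can beat their later strong-modulus bound polynomially. We also find the sharp price of a shift in the optimal classifier, and show that buying labels from both distributions can be polynomially cheaper than buying them from either one.

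## 1 Introduction

A learner receives $n_P$ labeled examples from a source $P$ and $n_Q$ from a target $Q$. It must compete, under $Q$, with the best classifier in a class of VC dimension $d$. Hanneke and Kpotufe [1, Theorem 3] showed that, up to logarithms, it can adaptively reach excess risk

$$\min\Big\{(d/n_P)^{\frac1{(2-\beta_P)\rho}},\ (d/n_Q)^{\frac1{2-\beta_Q}}\Big\}.\tag{1}$$

Here $\beta_P,\beta_Q$ are noise exponents, and the transfer-exponent $\rho$ compares excess risks under $P$ and $Q$. They also introduced a marginal exponent $\gamma$, which compares disagreement probabilities. Their upper and lower-bounds in terms of $\gamma$ differ polynomially over an intermediate range of sample sizes.

We show that neither bound is tight in that range. When $P$ and $Q$ share an optimal classifier, the minimax rate is, still omitting logarithms,

$$\min\Big\{(d/n_P)^{\frac1{(2-\beta_P)\rho}},\ \ r,\ \ \sqrt{r\,d/n_Q},\ \ (d/n_Q)^{\frac1{2-\beta_Q}}\Big\},\qquad r=(d/n_P)^{\frac{\beta_P}{(2-\beta_P)\gamma}}.$$

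The third term is new. Source data confine the optimal classifier to a ball of $Q_X$-radius $r$, and inside this ball target data compare classifiers with variance $O(r)$. The full result also answers the following questions.

- **Logarithmic factors.** We identify them exactly for the worst class of dimension $d$. When $\beta_P=0$, the two samples together can beat both single-sample rates by an unbounded factor, even if only $\rho$ is assumed. (Sections 3–5)
- **Different optimal classifiers.** Suppose the source optimum has target excess risk $\Delta$ and disagrees with the target optimum on $Q_X$-mass $D$. The additive price $\Delta$ of [1, Proposition 2] falls to about $\min\{\Delta,\sqrt{Dd/n_Q}\}$, and this is optimal. (Sections 3–5)
- **Sampling cost.** An adaptive scheme can pay polynomially less than the bound of [1, Theorem 4]. (Section 6)

The procedure looks among the classifiers that are plausible under the source for the one that target data can certifiably *improve the most*, and keeps the improvement. We make no claim of computational efficiency.

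**Related Work.** The closest later work is [2], which replaces $\rho$ by weak and strong *moduli of transfer*. The strong modulus can beat the better sample when target data remove classifiers that look good under the source. It depends only on the two excess-risk functions, so it does not record the reduction in variance used here. Example 1 and Proposition 1 give the comparison. Rates that multiply the two sample sizes are known in nonparametric regression under covariate shift [3, 4, 5], where they come from the interplay of the two design densities.

For one distribution, fast rates under a Bernstein condition are due to [6, 7]. A logarithm is known to be necessary for some classes [6, 8], and our lower-bound builds on the sparse constructions behind that fact. The logarithm was recently removed under the stronger Tsybakov condition [9].

Our confidence sets are variants of those in [1, 2, 7]. With a single starting classifier, our improvement step is a form of variance penalization [10], and its analysis is the elementary argument behind Ekeland's principle [11]. We add an optimization over the starting classifier, carried out at several resolutions.

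## 2 Setup and Definitions

Let $\mathcal H$ be a class of maps $\mathcal X\to\{0,1\}$ with VC dimension at most $d$, where $d\ge1$. We assume the usual measurability conditions. For $\mu\in\{P,Q\}$, the learner has an i.i.d. sample of size $n_\mu\ge0$ from $\mu$, and the two samples are independent. Write

$$R_\mu(h)=\mu(h(X)\ne Y),\qquad \mathcal E_\mu(h)=R_\mu(h)-\inf_{h'\in\mathcal H}R_\mu(h').$$

Hats denote empirical quantities, taken to be zero on an empty sample. We fix $\delta\in(0,1/4]$ and $K\ge2$, and use $0^0=1$.

**Distributional Conditions.** The noise condition is the Bernstein condition used in [1].

**(NC)** For $\mu\in\{P,Q\}$ there are a risk minimizer $h^*_\mu\in\mathcal H$ and $\beta_\mu\in[0,1]$ such that $\mu_X(h\ne h_\mu^*)\le K\,\mathcal E_\mu(h)^{\beta_\mu}$ for all $h\in\mathcal H$.

The two minimizers may differ, by amounts $\Delta,D\in[0,1]$.

**(S)** $\ \mathcal E_Q(h_P^*)\le\Delta$ and $Q_X(h_P^*\ne h_Q^*)\le D$.

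The relaxed covariate-shift assumption of [1] is $\Delta=0$, while $\Delta=D=1$ imposes nothing.

## 3 Transfer-Exponents and the Minimax Rate

**Definition 1.** We call $\rho,\gamma\in(0,\infty]$ a **transfer-exponent** and a **marginal transfer-exponent** if, for all $h\in\mathcal H$,

$$R_Q(h)-R_Q(h_P^*)\le K\,\mathcal E_P(h)^{1/\rho},\qquad Q_X(h\ne h_P^*)\le K\,P_X(h\ne h_P^*)^{1/\gamma}.\tag{T}$$

An infinite exponent imposes nothing. The first condition is the version called $\rho'$ in [1], and it agrees with their $\rho$ when $\Delta=0$.

From now on, $\lesssim$ and $\asymp$ hide constants that depend only on $K,\beta_P,\beta_Q,\rho,\gamma$. For $v\in(0,1]$ put

$$\Lambda(v)=d\log\frac ev+\log\frac1\delta,\qquad \psi_\mu(v)=\min\Big\{v,\sqrt{v\Lambda(v)/n_\mu}\Big\},$$

with $\psi_\mu(0)=0$ and $\psi_\mu(v)=\psi_\mu(1)$ for $v>1$. Define

$$\alpha_\mu=\max\{t\in(0,1]:n_\mu t\le\Lambda(t)\},\qquad \epsilon_\mu=\max\{t\in(0,1]:n_\mu t^{2-\beta_\mu}\le\Lambda(t^{\beta_\mu})\}.$$

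These are the familiar single-sample rates. As checked in Appendix B,

$$\alpha_\mu\asymp1\wedge\frac{d\log(e\vee n_\mu/d)+\log(1/\delta)}{n_\mu},\qquad 
\epsilon_\mu\asymp\begin{cases}\alpha_\mu^{1/(2-\beta_\mu)},&\beta_\mu>0,\\ 1\wedge\sqrt{\Lambda(1)/n_\mu},&\beta_\mu=0.\end{cases}\tag{2}$$

**Definition 2.** Let $s=\epsilon_P^{1/\rho}$ and $r=\epsilon_P^{\beta_P/\gamma}$. The **joint term** is

$$\omega=\begin{cases}\psi_Q(r),&\beta_P>0,\\ \max\{t\in(0,s]:n_Qt^{2-\beta_Q}\le\Lambda(t/s)\},&\beta_P=0,\end{cases}$$

and the **transfer rate** is

$$\epsilon^*=\min\Big\{\epsilon_Q,\ \ \min\{s,\omega\}+\min\{\Delta,\psi_Q(D)\}\Big\}.$$

We will use the following elementary facts, with the index $\mu$ dropped.

- $\Lambda$ is nonincreasing, and $\Lambda(v^\tau)\ge\tau\Lambda(v)$ for $\tau\in(0,1]$.
- $\psi$ is nondecreasing and $\psi(v)/v$ is nonincreasing. Hence $\psi$ is subadditive, and $\psi(cv)\le c\psi(v)$ for $c\ge1$.
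- Each set in the maxima above is an interval. Its defining inequality is an equality at the maximum, unless the maximum is $1$ (or $s$, for $\omega$).
- $\psi(v)=v$ for $v\le\alpha$, and $\psi(v)\le\sqrt{v\alpha}$ for $v\ge\alpha$.
- For $t\in(0,1]$, we have $t\le\epsilon$ if and only if $t\le\psi(t^\beta)$. Also $\alpha\le\epsilon\le\alpha^{1/(2-\beta)}$.

In particular $\epsilon^*\le\min\{\epsilon_Q,\Delta+s\}$, so our upper-bound recovers Theorem 3 and Proposition 2 of [1].

### 3.1 Examples and Relation to earlier rates

In these examples $d$ and $\delta$ are fixed. When $\Delta=0$, the strong modulus of [2] equals

$$\mathfrak m(e_1,e_2)=\sup\{\mathcal E_Q(h):h\in\mathcal H,\ \mathcal E_Q(h)\le e_1,\ \mathcal E_P(h)\le e_2\}.$$

The bound of [2] evaluates it at the target-only and source-only learning rates.

**Example 1.** (A polynomial gain) Let $h_t=\mathbf 1\{x\ge t\}$ for $x,t\in[0,1]$. Under $P$, let $X$ have density $2x$ and let $Y=1$. Under $Q$, let $X$ be uniform and let $Y=\mathbf 1\{X<1/2\}$. Then $h_0$ is optimal for both, and

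$$\mathcal E_P(h_t)=P_X(h_t\ne h_0)=t^2,\qquad \mathcal E_Q(h_t)=\min\{t,1-t\},\qquad Q_X(h_t\ne h_0)=t.$$

So $\beta_P=1$, $\beta_Q=0$ and $\rho=\gamma=2$. For small arguments, $\mathfrak m(e_1,e_2)=\min\{e_1,\sqrt{e_2}\}$. With $n_P=n_Q=n$, both (1) and $\mathfrak m(n^{-1/2},n^{-1})$ have order $n^{-1/2}$, whereas $\epsilon^*\asymp(\log n/n)^{3/4}$.

**Example 2.** (A shifted optimum) Let $\beta_Q=0$, $\rho<\infty$, $n_Q=n$ and $\Delta=D=n^{-1/2}$. However large $n_P$ is, [1, Proposition 2] gives no better than $n^{-1/2}$. For large enough $n_P$, we have $\epsilon^*\asymp n^{-3/4}\sqrt{\log n}$.

**Example 3.** (A gain from $\rho$ alone) Let $\beta_P=0$, $\beta_Q=\rho=1$, $\gamma=\infty$ and $\Delta=0$. Take $n_Q=n$ and $n_P\asymp(n/\log n)^2$. Setting either sample size to zero gives $\epsilon^*\asymp\log n/n$. With both samples, $\epsilon^*\asymp\log\log n/n$. Here source data shorten the list of classifiers that target data must compare.

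## 4 Lower-Bounds

**Definition 3.** For given $K,\beta_P,\beta_Q,\rho,\gamma,\Delta,D$, let $\mathcal F(\mathcal H)$ be the set of pairs $(P,Q)$ satisfying (NC), (S) and (T).

The learners in this section may be improper or randomized, and may know all the parameters. The proofs are in Appendix A.

**Theorem 1 (Sharp Lower-bound).** *For every $d\ge1$ there is a class $\mathcal H_d$ of VC dimension at most $d$ with the following property. For all parameter values, all $n_P,n_Q\ge0$ and every learner $\hat h$, some $(P,Q)\in\mathcal F(\mathcal H_d)$ satisfies*

$$\mathbb P\big(\mathcal E_Q(\hat h)\ge c\,\epsilon^*\big)>\delta,$$

*where $c>0$ depends only on $\beta_P,\rho,\gamma$.*

Without its logarithms, the bound holds for every class. Let

$$a_\mu=1\wedge\frac{d+\log(1/\delta)}{n_\mu},\qquad s_\circ=a_P^{\frac1{(2-\beta_P)\rho}},\qquad r_\circ=a_P^{\frac{\beta_P}{(2-\beta_P)\gamma}}.$$

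**Theorem 2 (Lower-bound for Every Class).** *Let $\mathcal H$ be any class of VC dimension $d\ge2$, and let $\rho,\gamma\ge1$. Then the conclusion of Theorem 1 holds for $\mathcal F(\mathcal H)$, with $\epsilon^*$ replaced by*

$$\epsilon_\circ=\min\Big\{a_Q^{\frac1{2-\beta_Q}},\ \ \min\{s_\circ,r_\circ,\sqrt{r_\circ a_Q}\}+\min\{\Delta,D,\sqrt{Da_Q}\}\Big\}.$$

**Remark 1 (The gap for $\gamma$).** Take $\Delta=0$, $\rho=\gamma/\beta_P$ and constant $\delta$. Up to logarithms, the lower and upper-bounds compared in [1, Remark 1] are

$$\max\Big\{r_\circ^{1/\beta_Q}\wedge a_Q^{1/(2-\beta_Q)},\ r_\circ\wedge a_Q\Big\}\qquad\text{and}\qquad r_\circ\wedge a_Q^{1/(2-\beta_Q)}.$$

They differ when $a_Q\ll r_\circ\ll a_Q^{\beta_Q/(2-\beta_Q)}$. Throughout this range $\epsilon_\circ=\sqrt{r_\circ a_Q}$, which lies strictly between them.

## 5 Upper-Bounds

For a sample from $\mu$ and a sufficiently large universal constant $C_0$, set $\pi_\mu(h,h)=0$ and, for distinct $h,h'$,

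$$\pi_\mu(h,h')=C_0\,\psi_\mu\big(\hat\mu(h\ne h')\vee\alpha_\mu\big).$$

This is a metric on $\mathcal H$, because $\psi_\mu$ is nondecreasing and subadditive. Define the confidence set

$$\mathcal G_\mu=\{g\in\mathcal H:\hat R_\mu(g)-\hat R_\mu(h)\le\pi_\mu(g,h)\text{ for all }h\in\mathcal H\}.$$

It always contains the empirical risk minimizers. The next lemma is derived from standard inequalities in Appendix B.

**Lemma 1.** *There is a universal $C_1\ge1$ such that, with probability at least $1-\delta/3$, the following hold for all $h,h'\in\mathcal H$.*

1. *The numbers $\hat\mu(h\ne h')\vee\alpha_\mu$ and $\mu_X(h\ne h')\vee\alpha_\mu$ are within a factor $C_1$ of each other.*
2. $\big|(\hat R_\mu-R_\mu)(h)-(\hat R_\mu-R_\mu)(h')\big|\le\pi_\mu(h,h')\le C_1\psi_\mu\big(\mu_X(h\ne h')\vee\alpha_\mu\big)$.
3. *Under (NC), if $\mathcal E_\mu(h)\le2\pi_\mu(h,h^*_\mu)$, then $\mathcal E_\mu(h)\lesssim\epsilon_\mu$.*

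On this event, every risk minimizer $h^*$ of $\mu$ belongs to $\mathcal G_\mu$, and

$$\mathcal E_\mu(g)\le2\pi_\mu(g,h^*),\qquad \mathcal E_\mu(g)\lesssim\epsilon_\mu\qquad\text{for all }g\in\mathcal G_\mu.\tag{3}$$

The procedure repeats one operation. Take an empirical risk $\hat R$, a metric $\pi$ and nonempty sets $B\subseteq F\subseteq\mathcal H$. To **improve $B$ within $F$** is to choose $(g,h)\in B\times F$ maximizing

$$J(g,h)=\hat R(g)-\hat R(h)-\pi(g,h)$$

and to return $h$. We call $g$ the *anchor*. In our uses $J$ takes finitely many values, so the maximum is attained.

**Lemma 2.** *Suppose $|(\hat R-R)(f)-(\hat R-R)(f')|\le\pi(f,f')$ for all $f,f'\in F$. Then a maximizer $(g,h)$ satisfies, for all $g'\in B$ and $f\in F$,*

$$R(h)\le R(f)+2\pi(g',f)+R(g)-R(g'),\tag{4}$$

$$R(h)\le R(f)+2\pi(h,f).\tag{5}$$

*In particular, $R(h)\le R(g)$.*

*Proof.* Inequality (4) follows from

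$$R(g)-R(h)\ge J(g,h)\ge J(g',f)\ge R(g')-R(f)-2\pi(g',f).$$

Taking $g'=f=g$ gives the last claim. Next, $J(g,h)\ge J(g,f)$ gives $\hat R(h)-\hat R(f)\le\pi(g,f)-\pi(g,h)\le\pi(h,f)$, and (5) follows. ∎

Split the target data into two samples $S_Q,S_Q'$ of size $m=\lfloor n_Q/2\rfloor$. Compute $\hat R_Q$ and $\pi_Q$ from $S_Q$, with $m$ in place of $n_Q$. Let $\hat R_Q'$ and $\hat Q'$ refer to $S'_Q$. Put $\ell_k=\Lambda(2^{-k})/m$, and define a metric $\pi_k$ by

$$\pi_k(h,h')=C_0\sqrt{\big(\hat Q'(h\ne h')+\ell_k\big)\ell_k}\qquad\text{for distinct }h,h'.$$

> **Algorithm 1.** Let $\mathcal G=\mathcal G_P$ and $\bar k=\lceil\log_2(1/\alpha_P)\rceil$. If $m=0$, take $\bar k=0$.
>
> 1. Level $0$ has the single cell $\mathcal G$. For $k=1,\dots,\bar k$, take a maximal $2^{-k-1}$-separated subset of $\mathcal G$ in the distance $\hat P(h\ne h')$. The level-$k$ cells partition $\mathcal G$ by nearest point in this subset.
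> 2. For each cell $B$, improve $B$ within $\mathcal H$ using $(\hat R_Q,\pi_Q)$. Call the result $h_B$. Let $\mathcal C_k$ be the set of results from levels $0,\dots,k$.
> 3. Put $f_0=h_{\mathcal G}$. For $k=1,\dots,\bar k$, obtain $f_k$ by improving $\{f_{k-1}\}$ within $\mathcal C_k$ using $(\hat R'_Q,\pi_k)$.
> 4. Return $\hat h=f_{\bar k}$.

**Theorem 3 (Minimax Upper-Bound).** *For every class $\mathcal H$ of VC dimension at most $d$, all parameter values and every $(P,Q)\in\mathcal F(\mathcal H)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathcal E_Q(\hat h)\lesssim\epsilon^*.$$

**Remark 2 (Optimality).** The algorithm uses only $\mathcal H$, $d$, $\delta$ and the data. By Theorem 1, $\epsilon^*$ is the minimax rate up to constants for the worst class of dimension at most $d$. By Theorem 2, it is the minimax rate up to logarithms for every class of dimension $d\ge2$ when $\rho,\gamma\ge1$. As in [1], the constants depend on the exponents. In particular, the lower-bound constant is not uniform as $\beta_P\downarrow0$.

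**Remark 3 (A simpler procedure).** For $\beta_P>0$, the proof shows that $f_0$ already attains $\epsilon^*$. The further levels are needed only for gains like that of Example 3.

*Proof of Theorem 3.* Replacing $n_Q$ by $m$ increases $\psi_Q$, $\epsilon_Q$ and $\omega$ by a factor of at most $3$. Indeed, $m\ge n_Q/3$ when $n_Q\ge2$, and these quantities coincide for $n_Q=0$ and $n_Q=1$. We therefore write $n_Q$ for $m$.

*The good event.* Assume the events of Lemma 1 for the source sample and for $S_Q$. Haussler's packing bound (Appendix B) gives $\log|\mathcal C_k|\lesssim d(k+1)$, and the sets $\mathcal C_k$ are independent of $S_Q'$.

Apply Bernstein's inequality to all pairs in $\mathcal C_k$, allowing failure probability $2^{-k}\delta/3$ at level $k\ge1$. For a pair with disagreement $v=Q_X(h\ne h')$, both the risk difference and the disagreement are then estimated within a universal multiple of $\sqrt{v\ell_k}+\ell_k$. So $\hat Q'(h\ne h')+\ell_k$ is within a universal factor of $v+\ell_k$, and

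$$\big|(\hat R'_Q-R_Q)(h)-(\hat R'_Q-R_Q)(h')\big|\le\pi_k(h,h')\lesssim\sqrt{v\ell_k}+\ell_k.\tag{6}$$

All these events hold together with probability at least $1-\delta$. By Lemma 2, $R_Q(f_k)$ is then nonincreasing in $k$. It suffices to prove each part of the bound for one of the $f_k$.

*The target term.* Apply (5) to $f_0$ with $f=h_Q^*$. Lemma 1(3) gives $\mathcal E_Q(f_0)\lesssim\epsilon_Q$.

*The shift term.* Let

$$\xi=\inf_{f\in\mathcal H}\{\mathcal E_Q(f)+2\pi_Q(h_P^*,f)\}.$$

The choice $f=h_P^*$ gives $\xi\le\min\{\Delta,D\}$, and $f=h_Q^*$ gives $\xi\lesssim\psi_Q(D\vee\alpha_Q)$. Since $\min\{v,\psi_Q(v\vee\alpha_Q)\}=\psi_Q(v)$, we obtain

$$\xi\lesssim\min\{\Delta,\psi_Q(D)\}.$$

Let $B$ be a cell containing $h_P^*$, with anchor $g_B$. Use (4) once with $g'=h_P^*$, and once with $g'=g_B$ followed by the triangle inequality. This gives

$$\mathcal E_Q(h_B)\le\xi+\min\big\{R_Q(g_B)-R_Q(h_P^*),\ 2\pi_Q(g_B,h_P^*)\big\}.\tag{7}$$

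*The source and joint terms.* By (3), (NC) and (T), every $g\in\mathcal G_P$ has $R_Q(g)-R_Q(h_P^*)\lesssim s$ and $Q_X(g\ne h_P^*)\lesssim r$. The latter also gives

$$R_Q(g)-R_Q(h_P^*)\lesssim r,\qquad \pi_Q(g,h_P^*)\lesssim\psi_Q(r\vee\alpha_Q).$$

So (7) with $B=\mathcal G$ yields

$$\mathcal E_Q(f_0)\lesssim\xi+\min\{s,\psi_Q(r)\}.$$

This proves the theorem when $\beta_P>0$, and also when $\beta_P=0$ and $\omega=s$.

*The case $\beta_P=0$, $\omega<s$.* Now $n_Q\omega^{2-\beta_Q}=\Lambda(\omega/s)$, and we must show $\mathcal E_Q(\hat h)\lesssim\xi+\omega$.

Suppose first that $(\omega/s)^5\le\omega$. Then every $t\in(5\omega,1]$ has

$$n_Qt^{2-\beta_Q}>5\Lambda(\omega/s)\ge\Lambda(\omega)\ge\Lambda(t^{\beta_Q}).$$

Hence $\epsilon_Q\le5\omega$, and the target term suffices.

Otherwise $(\omega/s)^4>s$. In particular $s<1$, so $\rho<\infty$ and $\epsilon_P^2=\Lambda(1)/n_P$. Put $u=(\omega/s)^{4\rho}$, and note that $1>u>s^\rho=\epsilon_P\ge\alpha_P$. Choose $1\le k\le\bar k$ with $u/2<2^{-k}\le u$, and let $B$ be the level-$k$ cell of $h_P^*$. Its empirical diameter is at most $u$. By (3), every $g\in B$ satisfies

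$$\mathcal E_P(g)\le2C_0\psi_P(u)\le2C_0\,\epsilon_P\sqrt{u\log(e/u)}\lesssim\epsilon_Pu^{1/4}=\omega^\rho.$$

By (T) and (7), $\mathcal E_Q(h_B)\lesssim\xi+\omega$. Moreover,

$$\ell_k\le\Lambda(u/2)/n_Q\lesssim\Lambda(\omega/s)/n_Q=\omega^{2-\beta_Q}.$$

Let $\theta=\mathcal E_Q(f_k)$. If $\theta\le2\mathcal E_Q(h_B)$, we are done. If not, (NC) gives $Q_X(f_k\ne h_B)\le2K\theta^{\beta_Q}$. Since $h_B\in\mathcal C_k$, inequalities (5) and (6) give

$$\theta/2\le2\pi_k(f_k,h_B)\lesssim\theta^{\beta_Q/2}\omega^{1-\beta_Q/2}+\omega.$$

Hence $\theta\lesssim\omega$. ∎

**An alternative procedure.** When $\Delta=0$, a small change gives the strong-modulus guarantee as well. We make no such claim for $\Delta>0$.

**Proposition 1.** *Let $\Delta=0$. Run Algorithm 1 with $\mathcal G=\mathcal G_P\cap\mathcal G_Q$ whenever this set is nonempty, computing $\mathcal G_Q$ from $S_Q$. With probability at least $1-\delta$,*

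$$\mathcal E_Q(\hat h)\le\min\{C\epsilon^*,\ \mathfrak m(C\epsilon_Q,C\epsilon_P)\},\qquad\text{where }C\lesssim1.$$

*Proof.* On the good event $h_P^*\in\mathcal G\subseteq\mathcal G_P$, and $\mathcal G$ is independent of $S'_Q$. The preceding proof used nothing else about $\mathcal G$. Also $R_Q(\hat h)\le R_Q(f_0)\le R_Q(g_{\mathcal G})$, and (3) applies to the anchor $g_{\mathcal G}$ under both $P$ and $Q$. ∎

## 6 Minimizing Sampling Cost

We return to the sampling problem of [1, Section 6], with $\Delta=0$, $\beta_P>0$ and $\gamma<\infty$. A batch of $n$ labeled examples from $\mu$ costs $\mathfrak c_\mu(n)$, where $\mathfrak c_\mu$ is nondecreasing and unbounded, and $\mathfrak c_\mu(0)=0$. The goal is target excess risk at most $\varepsilon\le1/2$.

**Definition 4.** Let $q=(2-\beta_P)\gamma/\beta_P$. Rounding sample sizes up, put

$$\mathfrak c^*(L)=\min\Big\{\mathfrak c_Q\Big(\frac L{\varepsilon^{2-\beta_Q}}\Big),\ \ \mathfrak c_P\Big(\frac L{\varepsilon^q}\Big),\ \ \min_{\varepsilon\le t\le1}\Big[\mathfrak c_P\Big(\frac L{t^q}\Big)+\mathfrak c_Q\Big(\frac{Lt}{\varepsilon^2}\Big)\Big]\Big\}.$$

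The bound in [1] has only the first two options. With unit prices, $\beta_Q=0$ and $q=2$, each of them costs about $L\varepsilon^{-2}$. The third costs $O(L\varepsilon^{-4/3})$.

**Procedure.** We keep the doubling scheme of [1] and change its stopping rule. As there, we use an unlabeled target sample $U$ of size $\Theta\big((d\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon\big)$. We take it large enough that its value of $\alpha$ is at most $\varepsilon/C_1^2$.

> **Algorithm 2.** For $l=0,1,\dots$:
>
> 1. For each $\mu$, let $n_\mu$ be the largest $n$ with $\mathfrak c_\mu(n)\le2^l$. If this size is new, replace the $\mu$-sample by a fresh one of size $n_\mu$.
> 2. Compute $\pi_\mu$ and $\mathcal G_\mu$ with $\delta/(2(n_\mu+1)^2)$ in place of $\delta$. Let $F=\mathcal G_P\cap\mathcal G_Q$.
> 3. If $F$ is nonempty, and either its $\pi_Q$-diameter is at most $\varepsilon/2$ or its empirical disagreement diameter on $U$ is at most $\varepsilon/C_1$, return any $\hat h\in F$.

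**Theorem 4 (Buying from Both Distributions).** *With probability at least $1-\delta$, Algorithm 2 returns $\hat h$ with $\mathcal E_Q(\hat h)\le\varepsilon$ at total cost at most $8\max\{1,\mathfrak c^*(L)\}$, where $L\asymp d\log\frac1\varepsilon+\log\frac1\delta$.*

The proof is in Appendix C.

## References

[1] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019. arXiv:2002.04747.

[2] S. Hanneke and S. Kpotufe. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[3] J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 2024.

[4] L. Zhou and Y. Yang. On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009.

[5] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

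[6] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

[7] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 2006.

[8] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

[9] S. Hanneke, H. Wang and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416.

[10] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[11] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[13] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.

[14] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

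## Appendix A. Lower-Bounds Proofs

We start with standard forms of the Fano and Gilbert–Varshamov arguments.

**Lemma 3.** *Let $\Sigma$ be finite with $|\Sigma|\ge2$. For $\sigma\in\Sigma$, let $\Pi_\sigma$ be a mixture of laws $P^{n_P}\times Q_\sigma^{n_Q}$ over pairs $(P,Q_\sigma)\in\mathcal F(\mathcal H)$. Suppose that, for all $\sigma\ne\sigma'$ and all classifiers $f$,*

$$\mathcal E_{Q_\sigma}(f)+\mathcal E_{Q_{\sigma'}}(f)\ge2t,\qquad \mathrm{KL}(\Pi_\sigma\|\Pi_{\sigma'})<\tfrac18\log(|\Sigma|/\delta).$$

*Then every learner has $\mathbb P(\mathcal E_Q(\hat h)\ge t)>\delta$ for one of these pairs.*

*Proof.* Otherwise the disjoint events $A_\sigma=\{\mathcal E_{Q_\sigma}(\hat h)<t\}$ have $\Pi_\sigma(A_\sigma)\ge1-\delta$. Fix $\sigma'$. Some $\sigma\ne\sigma'$ has $\Pi_{\sigma'}(A_\sigma)\le\delta/(|\Sigma|-1)$. By data processing and $\delta\le1/4$,

$$\mathrm{KL}(\Pi_\sigma\|\Pi_{\sigma'})\ge\tfrac34\log\tfrac{|\Sigma|-1}\delta-\log2\ge\tfrac14\log\tfrac{|\Sigma|-1}\delta\ge\tfrac18\log\tfrac{|\Sigma|}\delta,$$

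a contradiction. ∎

**Lemma 4.** *For $M\ge2$ and $k\ge1$, there is a set $\Sigma_{M,k}\subseteq[M]^k$ of size at least $M^{k/4}$ whose words pairwise differ in at least $k/8$ coordinates.*

*Proof.* A Hamming ball of radius $k/8$ has at most $2^{0.55k}M^{k/8}\le M^{3k/4}$ elements. Choose words greedily. ∎

Next we choose the scales of the construction. Below, $x,y$ stand for excess risks and $u,v$ for disagreements, under $P$ and $Q$ respectively. Put $\tau=\min\{1,\rho,\gamma\}$.

**Lemma 5.** *Let $y=\min\{s,\omega,\epsilon_Q\}$. There are $x,u,v\in(0,1]$ such that*

$$x\le u\le x^{\beta_P},\qquad y\le v\le y^{\beta_Q},\qquad y\le x^{1/\rho},\qquad v\le u^{1/\gamma},$$

$$n_Px^2\le u\Lambda(u),\qquad n_Qy^2\lesssim v\Lambda(u\vee v).$$

*Proof.* Suppose $\beta_P>0$. Take

$$v=\min\{r,y^{\beta_Q}\},\qquad x=\min\{\epsilon_P,v^\tau\},\qquad u=x^{\beta_P}.$$

We have $y\le\psi_Q(r)$ and $y\le\psi_Q(y^{\beta_Q})$, so $y\le\psi_Q(v)$. That is, $y\le v$ and $n_Qy^2\le v\Lambda(v)$. Since $u\vee v\le v^{\tau\beta_P}$, we have $\Lambda(u\vee v)\ge\tau\beta_P\Lambda(v)$. The bound $x\le\epsilon_P$ gives $n_Px^2\le u\Lambda(u)$. Finally, $x^{1/\rho}\ge\min\{s,v\}\ge y$ and $u^{1/\gamma}\ge\min\{r,v\}=v$.

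Suppose $\beta_P=0$. With $t=y/s$, take

$$v=y^{\beta_Q},\qquad x=\epsilon_Pt^\tau,\qquad u=(t\vee v)^\tau.$$

Then $x\le u$, $v\le u$, $x^{1/\rho}\ge st=y$ and $u^{1/\gamma}\ge v$. Also $n_Px^2\le\Lambda(1)t^{2\tau}\le u\Lambda(u)$. Since $y\le\omega$ and $y\le\epsilon_Q$,

$$n_Qy^{2-\beta_Q}\le\min\{\Lambda(t),\Lambda(v)\}\le\Lambda(u)/\tau.\qquad∎$$

For the shift term we use a second pair of scales,

$$y'=\min\{\Delta,\psi_Q(D),\epsilon_Q\},\qquad v'=\min\{D,(y')^{\beta_Q}\}.$$

If $y'>0$, then $y'\le\psi_Q(v')$, so

$$y'\le v'\le(y')^{\beta_Q},\qquad n_Q(y')^2\le v'\Lambda(v').\tag{8}$$

As $\epsilon^*\le y+y'$, it is enough to prove lower-bounds of orders $y$ and $y'$ separately.

We say that labels have *margin $\eta$ around $h$* if $Y=h(X)$ with conditional probability $(1+\eta)/2$. For $\eta\le1/2$, the two Bernoulli laws with means $(1\pm\eta)/2$ satisfy, in either order,

$$\mathrm{KL}\le\chi^2=\frac{4\eta^2}{1-\eta^2}\le6\eta^2.\tag{9}$$

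### Proof of Theorem 1

*The class.* The domain consists of a point $z_0$ and disjoint components indexed by integers $M\ge2$, $N\ge1$. Component $(M,N)$ has a point $z$, *target points* $(b,i)$ and *source points* $(b,i,j)$, where $b\in[d]$, $i\in[M]$ and $j\in[N]$. We call $b$ the block of a point.

For $\sigma\in\Sigma_{M,d}$ and $\mathbf j\in[N]^d$, let $h_{\sigma,\mathbf j}$ be the indicator of

$$\{z\}\cup\{(b,\sigma_b),\,(b,\sigma_b,j_b):b\in[d]\}.$$

The class $\mathcal H_d$ consists of these functions, over all components, and the zero function.

A shattered set must lie in one component. If it contains $z$, it contains no other point, because label $0$ at $z$ forces label $0$ on the whole component. Two points of one block cannot be shattered: either they are never both labeled $1$, or label $1$ at one forces label $1$ at the other. So the VC dimension is at most $d$.

*The distributions.* Take $x,u,y,v$ from Lemma 5, and put

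$$w=u\vee v,\qquad M=\lceil2/w\rceil,\qquad N=\lceil w/u\rceil.$$

Let $\kappa\le1/12$ be a small constant, and let $\kappa'=(\kappa/8)^{1/\tau}\le\kappa$. On component $(M,N)$:

- $P_{\sigma,\mathbf j}$ gives mass $\kappa u/d$ to each source point, with margin $\eta_P=x/(2u)$ around $h_{\sigma,\mathbf j}$.
- $Q_\sigma$ gives mass $\kappa'v/d$ to each target point, with margin $\eta_Q=y/(2v)$ around $h_{\sigma,\mathbf j}$. It does not depend on $\mathbf j$.

These masses total at most $6\kappa$ and $3\kappa'$. The remaining mass goes to $z_0$, with label $0$. The function $h^*=h_{\sigma,\mathbf j}$ is the Bayes classifier of both distributions, so (S) holds.

*Verifying (NC) and (T).* For $h=h_{\sigma',\mathbf j'}$ in this component, let $t$ be the fraction of blocks with $(\sigma'_b,j'_b)\ne(\sigma_b,j_b)$, and let $t'$ be the fraction with $\sigma'_b\ne\sigma_b$. All other hypotheses vanish on the component; for them put $t=t'=1/2$. In every case,

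$$P_X(h\ne h^*)=2\kappa tu,\quad \mathcal E_P(h)=\kappa tx,\quad Q_X(h\ne h^*)=2\kappa't'v,\quad \mathcal E_Q(h)=\kappa't'y.$$

Thus (NC) holds with constant $2$. If $t'=0$, then (T) is trivial. Otherwise $t\ge t'\ge1/8$, and (T) follows from

$$\kappa'y\le(\kappa x/8)^{1/\rho},\qquad \kappa'v\le(\kappa u/8)^{1/\gamma}.$$

*Separation.* Every classifier $f$ satisfies $\mathcal E_{Q_\sigma}(f)\ge\eta_QQ_X(f\ne h_{\sigma,\mathbf j})$. Hence, for $\sigma\ne\sigma'$,

$$\mathcal E_{Q_\sigma}(f)+\mathcal E_{Q_{\sigma'}}(f)\ge\kappa'y/8.$$

Lemma 4 also gives

$$\log(|\Sigma_{M,d}|/\delta)\ge\tfrac d4\log\tfrac2w+\log\tfrac1\delta\ge\Lambda(w)/6.\tag{10}$$

*KL bound for the target.* By (9) and Lemma 5,

$$\mathrm{KL}(Q_\sigma^{n_Q}\|Q_{\sigma'}^{n_Q})\le3\kappa'n_Qy^2/v\lesssim\kappa\Lambda(w).\tag{11}$$

*KL bound for the source.* The same calculation would give only $O(\kappa\Lambda(u))$, which is too large when $u\ll v$. We therefore average over $\mathbf j$. Let $\bar P_\sigma=N^{-d}\sum_{\mathbf j}P_{\sigma,\mathbf j}^{n_P}$.

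Let $\mathbb E_0$ refer to a source sample with the same marginal, in which every source point has label mean $(1-\eta_P)/2$ and $z_0$ has label $0$. Let $W_{bij}$ be the likelihood ratio of mean $(1+\eta_P)/2$ against mean $(1-\eta_P)/2$ for the labels observed at $(b,i,j)$. Put $Z_{bi}=N^{-1}\sum_jW_{bij}$. Then $\bar P_\sigma$ has density $\prod_bZ_{b\sigma_b}$ with respect to this reference law.

Under the reference law, and given the unlabeled sample, the $W_{bij}$ are independent with mean one. Unconditionally they are identically distributed. Write $W,Z$ for generic copies, and let $\phi(\zeta)=(\zeta-1)\log\zeta$. Conditioning on the unlabeled sample gives

$$\mathrm{KL}(\bar P_\sigma\|\bar P_{\sigma'})=\sum_{b:\,\sigma_b\ne\sigma'_b}\big(\mathbb E_0Z\log Z-\mathbb E_0\log Z\big)\le d\,\mathbb E_0\phi(Z).$$

Put $\lambda=n_P(\kappa u/d)\eta_P^2$. We bound $\mathbb E_0\phi(Z)$ in two ways. First, $\phi$ is convex, so (9) gives

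$$\mathbb E_0\phi(Z)\le\mathbb E_0\phi(W)\le12\lambda.\tag{12}$$

Second, the number of observations at a point is binomial with mean $n_P\kappa u/d$. By (9), both $\mathbb E_0W^2$ and $\mathbb E_0W^{-1}$ are at most $e^{6\lambda}$. Hence

$$\mathbb E_0(Z-1)^2\le6\lambda e^{6\lambda}/N,\qquad \mathbb E_0\log^2Z\le\mathbb E_0(Z+Z^{-1})\le2e^{6\lambda}.$$

By Cauchy–Schwarz,

$$\mathbb E_0\phi(Z)\le\sqrt{12\lambda/N}\;e^{6\lambda}.\tag{13}$$

Lemma 5 gives

$$\lambda\le\frac{\kappa\Lambda(u)}{4d}\le\frac\kappa4\Big(\frac{\Lambda(w)}d+\log N\Big).$$

If $\log N\le\Lambda(w)/d$, then (12) bounds the source divergence by $6\kappa\Lambda(w)$. Otherwise $\lambda\le(\kappa/2)\log N$, and (13) bounds it by

$$d\sqrt{6\kappa\log N}\;N^{3\kappa-1/2}\lesssim\sqrt\kappa\,d\le\sqrt\kappa\,\Lambda(w).$$

*The bound of order $y$.* The laws $\Pi_\sigma=\bar P_\sigma\times Q_\sigma^{n_Q}$ thus have pairwise divergences $\lesssim\sqrt\kappa\,\Lambda(w)$. For small enough $\kappa$, inequality (10) and Lemma 3 give the lower-bound $\kappa'y/16$.

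*The bound of order $y'$.* Assume $y'>0$. On component $(\lceil2/v'\rceil,1)$, define $Q_\sigma$ as above with $(y',v')$ in place of $(y,v)$. Let $P$ be the point mass at $(z,0)$, and let $h_P^*$ be the zero function.

Hypotheses of this component have $\mathcal E_P(h)=P_X(h\ne h_P^*)=1$. All others agree with $h_P^*$ on both supports. So (T) and the source part of (NC) hold. The target part of (NC) is verified as before. Condition (S) holds because

$$\mathcal E_Q(h_P^*)=\kappa'y'/2\le\Delta,\qquad Q_X(h_P^*\ne h_Q^*)=\kappa'v'\le D.$$

The source sample does not depend on $\sigma$. By (8), the bounds (10) and (11) hold with $w=v'$. Lemma 3 gives the lower-bound $\kappa'y'/16$. ∎

### Proof of Theorem 2

Replace $\Lambda$ by the constant $\Lambda(1)$ in all definitions. Then $\epsilon^*$ becomes $\epsilon_\circ$, and the proofs of Lemma 5 and (8) are unchanged. We use the hypercube construction of [1] at these scales.

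Let $z_0,\dots,z_k$ be shattered, where $k=d-1$. Regard $\Sigma_{2,k}$ as a subset of $\{0,1\}^k$. For each word $\sigma$, choose $h_\sigma\in\mathcal H$ with $h_\sigma(z_0)=0$ and $h_\sigma(z_i)=\sigma_i$.

*The bound of order $y$.* For $i\ge1$, give $z_i$ source mass $\kappa u/k$ and target mass $\kappa v/k$, with margins $x/(2u)$ and $y/(2v)$ around $h_\sigma$. Put the remaining mass at $(z_0,0)$. Then $h_\sigma$ is the Bayes classifier of both distributions.

If $h(z_0)=1$, every right-hand side in (NC) and (T) is at least $1$. Otherwise, suppose $h$ differs from $h_\sigma$ on a fraction $t$ of the other points. Its disagreements are $\kappa tu$ and $\kappa tv$, and its excess risks are $\kappa tx/2$ and $\kappa ty/2$. So (NC) and (T) follow from Lemma 5 and $\rho,\gamma\ge1$.

For distinct words, the two target excess risks of any classifier sum to at least $\kappa y/16$. By (9), the pairwise divergences of the sample laws are at most

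$$\tfrac32\kappa\big(n_Px^2/u+n_Qy^2/v\big)\lesssim\kappa\Lambda(1).$$

Since $\log(|\Sigma_{2,k}|/\delta)\gtrsim\Lambda(1)$, Lemma 3 applies for small $\kappa$.

*The bound of order $y'$.* Use the same targets with $(y',v')$. Let $P$ give mass $1/2$ to $z_0$ and mass $1/(2k)$ to each other point, with all labels $0$. Let $h_P^*\in\mathcal H$ vanish on these points.

Then $\mathcal E_P(h)=P_X(h\ne h_P^*)$ and $Q_X\le2P_X$, which give (T) and the source part of (NC). Also $\mathcal E_Q(h_P^*)\le\kappa y'/2$ and $Q_X(h_P^*\ne h_Q^*)\le\kappa v'$, which give (S). The source does not depend on $\sigma$, so (8) and Lemma 3 finish the proof. ∎

## Appendix B. Upper-Bounds Proofs

We drop the index $\mu$ throughout.

*Proof of (2).* The case $\alpha=1$ is immediate. Otherwise $n\alpha=\Lambda(\alpha)\ge d$, so $n\alpha\le d\log(en/d)+\log(1/\delta)$. Conversely,

$$d\log(en/d)+\log(1/\delta)=\Lambda(\alpha)+d\log(n\alpha/d)\le2n\alpha.$$

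For $\beta=0$, the formula for $\epsilon$ is its definition. For $\beta>0$, let $\beta'=\beta/(2-\beta)$ and $t=(\beta'\alpha)^{1/(2-\beta)}$. Then

$$nt^{2-\beta}=\beta'\Lambda(\alpha)\le\Lambda(\alpha^{\beta'})\le\Lambda(t^\beta),$$

so $t\le\epsilon$. Finally, $\epsilon^\beta\ge\alpha$ gives $n\epsilon^{2-\beta}\le\Lambda(\alpha)=n\alpha$. ∎

*Proof of Lemma 1.* Here $C$ denotes a universal constant. We use two published results.

The first is Haussler's bound [12]. Under any probability measure and for $t\in(0,1]$, a subset of $\mathcal H$ that is $t$-separated in disagreement probability has at most $(C/t)^d$ elements.

The second is the local maximal inequality [13, Corollary 5.1] combined with Talagrand's inequality [14]. Suppose a class of functions bounded by $1$ has $L_2$ covering numbers at most $(A/t)^V$ under every probability measure, where $A\ge e$ and $V\ge1$. Suppose also that its second moments are at most $w\le1$. Then, with probability at least $1-e^{-\zeta}$, all its empirical means are within

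$$C\big(\sqrt{wH/n}+H/n\big),\qquad H=V\log(A/\sqrt w)+\zeta,$$

of their expectations.

If $\alpha=1$, the lemma is trivial, so assume $\alpha<1$. By Haussler's bound, the class of loss differences and the class of disagreement indicators both satisfy the covering condition, with $V=4d$ and universal $A$. For each $j\ge0$, apply the inequality to both classes, restricted to pairs with disagreement at most $2^{-j}$. Take $e^{-\zeta}=2^{-j}\delta/12$, so that $H\le C\Lambda(2^{-j})$. The total failure probability is at most $\delta/3$.

Given $h,h'$, put $w=\mu_X(h\ne h')\vee\alpha$ and choose $j$ with $2^{-j-1}<w\le2^{-j}$. Since $\Lambda(w)/n\le\alpha\le w$, both deviations are at most $C\psi(w)\le C\sqrt{w\alpha}$. For $\hat w=\hat\mu(h\ne h')\vee\alpha$, it follows that

$$|\hat w-w|\le w/2+C^2\alpha/2.$$

Both $w$ and $\hat w$ are at least $\alpha$, so part 1 follows. Part 2 then follows from $\psi(cv)\le c\psi(v)$, on choosing $C_0$ and then $C_1$ large enough.

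For part 3, suppose $\mathcal E(h)=t\epsilon$ with $t>1$. Then $\epsilon<1$, so $n\epsilon^{2-\beta}=\Lambda(\epsilon^\beta)$. Also $\alpha\le(t\epsilon)^\beta$. By part 2 and (NC),

$$t\epsilon\le2C_1K\,\psi\big((t\epsilon)^\beta\big)\le2C_1K\,t^{\beta/2}\epsilon.$$

Hence $t\le(2C_1K)^2$. ∎

## Appendix C. Proofs for Sampling Costs

*Proof of Theorem 4.* The sample sizes are deterministic, and each size is drawn at most once from each distribution. By a union bound, with probability at least $1-\delta$, Lemma 1 holds for every labeled sample and its first part holds for $U$. On this event $h_P^*\in F$ in every round.

*Accuracy.* If the first stopping condition holds, then (3) gives $\mathcal E_Q(\hat h)\le2\pi_Q(\hat h,h_P^*)\le\varepsilon$. If the second holds, then Lemma 1(1) gives $\mathcal E_Q(\hat h)\le Q_X(\hat h\ne h_P^*)\le\varepsilon$.

*Stopping.* Fix a round, and evaluate all rates at its sample sizes and confidence levels. By (3), (NC) and (T), the $Q_X$-diameter $V$ of $F$ satisfies

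$$V\lesssim\min\{\alpha_P^{1/q},\ \epsilon_Q^{\beta_Q}\}.$$

The second stopping condition holds once $V\le\varepsilon/C_1^2$. The $\pi_Q$-diameter of $F$ is at most

$$C_1\psi_Q(V\vee\alpha_Q)\lesssim\min\Big\{\alpha_Q^{1/(2-\beta_Q)},\ \sqrt{\big(\alpha_P^{1/q}\vee\alpha_Q\big)\alpha_Q}\Big\}.$$

So, for a small constant $c\gtrsim1$, the algorithm stops as soon as one of the following holds:

- $\alpha_Q\le c\,\varepsilon^{2-\beta_Q}$;
- $\alpha_P\le c\,\varepsilon^q$;
- $\alpha_P\le t^q$ and $\alpha_Q\le c\,\varepsilon^2/t$ for some $t\in[\varepsilon,1]$.

*Cost.* For a threshold $a\le1$ and a sample of size $n$, we have $\alpha\le a$ whenever

$$na\ge d\log(e/a)+\log\big(2(n+1)^2/\delta\big).$$

Since $\log(n+1)\le\log(1/a)+na/4+1$, it suffices that $na\ge C\big(d\log(e/a)+\log(1/\delta)\big)$. Each threshold above is at least $c\,\varepsilon^{\max\{2,q\}}$.

Therefore, for a suitable $L\asymp d\log\frac1\varepsilon+\log\frac1\delta$, the algorithm stops no later than the first round $l$ with $2^l\ge\mathfrak c^*(L)$. By then it has spent at most $2\sum_{i\le l}2^i\le8\max\{1,\mathfrak c^*(L)\}$. ∎
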